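# HOW PRIVILEGED IS A PRIVILEGED BASIS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformer that normalizes the output of each sublayer, as OLMo-2 does, cannot absorb a rotation of its residual stream, so its residual coordinates look like properties of its function. That argument holds the width $d$ fixed. We ask how many coordinates must reappear in a *wider* model that computes the same function, and obtain three results under explicit non-degeneracy conditions. First, one-token inputs determine an ellipsoid for each of the $L$ sublayers, and these ellipsoids decide exactly which coordinate systems can carry the function. Second, $s$ extra dimensions can erase any $2s$ coordinates. For generic gains they can erase no more if $d\le L(L+1)/2$, and at most $(2+o(1))s$ if $L\gg\log d$. The basis therefore disappears at width about $3d/2$: between 6112 and 6144 for the shape of OLMo-2-7B. Third, depth is what protects the basis. At fixed $L$, order $d^{1-1/L}$ extra dimensions are generically necessary to erase half of it, and on an open set of gains they suffice.

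## 1 INTRODUCTION

Some findings about language models name a residual coordinate, for instance the one that carries a massive activation (Sun et al., 2024). In a pre-norm model such a finding describes the checkpoint, since the stream can be rotated without changing any output. Anonymous (2027, Proposition 4.9) show that normalizing sublayer outputs removes this freedom, leaving only signed permutations. They conclude that a residual coordinate of OLMo-2 can be the subject of a claim about the function.

A function, however, does not come with a width. If a slightly wider model computes it in other coordinates, then the coordinates belong to the function and the width together. This paper asks *how much width it takes to remove a privileged basis*.

**Contributions.**

- **The function determines ellipsoids** (Section 4.1). Equality of functions forces one matrix equation per sublayer, and these equations are also sufficient (Theorem 4.1). At equal width this identifies the basis without assuming that the two models are linearly related.
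- **Two coordinates per dimension** (Section 4.2). One extra dimension erases any two coordinates (Proposition 4.3). For generic gains this rate is optimal, exactly or asymptotically depending on the depth (Theorem 4.4).
- **Depth protects the basis** (Section 4.3). At fixed depth the cost falls from order $d$ to order $d^{1-1/L}$, and this exponent is sharp (Theorem 4.5).

Section 3 sets up the models, Section 4 gives the results, and Appendix A proves them.

## 2 RELATED WORK

**Residual bases and identifiability.** Rotation invariance of pre-norm models underlies compression and quantization methods (Ashkboos et al., 2024), although training favours particular axes (Elhage et al., 2023). Konda (2026) identifies generic pre-norm LLaMA-style decoders from soft tokens and shows that a tied unembedding can privilege a basis. His second model may have more heads and neurons, but has the same residual width. Like him, we expand at large input norm. Widening by copying units (Chen et al., 2016) keeps every old coordinate.

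**Tensors and commuting extensions.** Our equation (1) is a decomposition with $d+s$ terms of a $d\times d\times(L+1)$ tensor of rank $d$. Kruskal (1977) covers $s=0$. Lovitz & Petrov (2023) treat non-minimal decompositions, with a dimension count that here reaches $s$ of order $L$; we need $s$ of order $d$. Equation (1) also describes a commuting extension. Degani et al. (2005) relate these to cubature, and Koiran (2024) proves their uniqueness when certain commutators have large rank, whereas ours vanish.

**Techniques.** We use the block commutator identity behind Strassen's (1983) rank bound, the exactness argument of Gaussian cubature, and the rescaling of Barthe (1998) and Forster (2002). The construction on curves is modelled on Vinnikov's (1993) self-adjoint determinantal representations.

## 3 PRELIMINARIES

**Models.** Vectors are rows. Fix $\varepsilon>0$ and put $n(x)=x/(\|x\|^2/d+\varepsilon)^{1/2}$, where $d\ge2$ is the length of $x$. A model with $L$ sublayers computes, at each position,

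$$x^0=uE,\qquad x^l=x^{l-1}+n\big(f_l(x^{l-1})\big)\Gamma_l,\qquad \text{logits}=n(x^L)W_U .$$

The input $u$ is a soft token, that is, any real combination of vocabulary items. The gain $\Gamma_l=\operatorname{diag}(\gamma_{l1},\dots,\gamma_{ld})$ is diagonal, and the final gain is folded into $W_U$. Each $f_l$ is a SwiGLU MLP or an attention layer, possibly with rotary embeddings and QK-normalization. We assume the vocabulary is at least as large as every width considered.

**Ellipsoids and profiles.** Put $A_l=\Gamma_l^{-2}$. Sublayer $l$ writes inside the ellipsoid $yA_ly^\top=d$. The *profile* of coordinate $i$ is

$$a_i=(\gamma_{1i}^{-2},\dots,\gamma_{Li}^{-2})\in\mathbb R^L_{>0}.$$

A statement holds *for generic gains* if it holds for all $(a_1,\dots,a_d)$ outside a proper algebraic set.

**Non-degeneracy.** On one token, $f_l(tz+b)/t^k$ converges as $t\to\infty$, uniformly for bounded $b$, to a continuous piecewise polynomial *leading term* $p_l(z)$. For attention, $k=1$ and $p_l$ is the sum of the value–output maps. For an MLP, $k=2$ and SiLU is replaced by ReLU.

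Fix a soft token $u_0$. A model is *regular* if $W_U$ has full row rank, its gains are non-zero, its profiles are distinct, and $p_l(u_0E)\ne0$ for all $l$. Our reference model $\mathcal M$ is regular and also satisfies:

- **(N1)** $E$ has rank $d$, and each $p_l$ is polynomial near $u_0E$ with invertible Jacobian there.
- **(N2)** For $l\ne m$, the ratio $\|p_l\|/\|p_m\|$ is not a rational function near $u_0E$.

An arbitrarily small change of weights achieves both when attention has $d$ independent value dimensions and each MLP has at least $d$ positive gates at $u_0E$ (Appendix A.1).

A *realization* of $\mathcal M$ is a regular model $\mathcal M'$ with at most $L$ sublayers and the same logits on every input. Its heads, neurons and order of sublayers are arbitrary. We write $D=d+s$ for its width and $\kappa=\sqrt{D/d}$.

**Proposition 3.1** (Re-encoding)**.** *Let $T$ and $S_1,\dots,S_L$ be $d\times D$ matrices with orthonormal rows, and let $\Gamma_lT=S_l\Gamma'_l$ with $\Gamma_l'$ diagonal. Then some model with gains $\Gamma'_l$ computes the function of $\mathcal M$ and has stream $\kappa x^lT$ at every layer. For invertible $\Gamma'_l$ and $C_l=\Gamma_l'^{-2}$, the hypothesis amounts to*

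$$TT^\top=I,\qquad TC_lT^\top=A_l\quad(l=1,\dots,L).\tag{1}$$

## 4 CONTRIBUTIONS

### 4.1 The function determines the ellipsoids

Proposition 3.1 produces wider models. We first show that it accounts for every possible coordinate system.

**Theorem 4.1** (Coordinate systems of a function)**.** *Let $\mathcal M'$ be regular, have at most $L$ sublayers, and agree with $\mathcal M$ on one-token inputs. Then $E'=\kappa ET$ for a unique $T$, and $x'^L=\kappa x^LT$ on every input where the logits agree. Moreover $\mathcal M'$ has exactly $L$ sublayers, and after renumbering them (1) holds with $C_l=\Gamma_l'^{-2}$. Conversely, every solution of (1) with positive diagonal $C_l$ and distinct profiles comes from a realization.*

**Proof idea** (Appendix A.1). On a large token, each sublayer writes a point on the boundary of its ellipsoid. The function reveals only the sum of these points. Each summand carries its own square root, and linear independence of square roots separates them.

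Coordinate $i$ *survives* in $\mathcal M'$ if some column of $T$ is a non-zero multiple of the $i$th standard vector. A coordinate of $\mathcal M'$ is then a fixed multiple of coordinate $i$, both in the embedding and in the final residual state, on every input. Otherwise coordinate $i$ is *erased*.

**Corollary 4.2** (Equal width)**.** *In every realization of width $d$, the matrix $T$ is a signed permutation.*

Indeed, $T$ is then orthogonal and matches the joint eigenspaces of the $A_l$ with those of the $C_l$. These are the coordinate axes.

### 4.2 Each extra dimension erases two coordinates

**Proposition 4.3** (Erasure)**.** *Any set of at least two coordinates whose profiles lie on a line can be erased with one extra dimension. Any $2s\le d$ chosen coordinates can be erased with $s$ extra dimensions.*

If the gain vectors of all sublayers are proportional, all profiles lie on a line and width $d+1$ erases the whole basis. Distinct gain magnitudes in one sublayer, which suffice at width $d$, thus give no protection at width $d+1$. Protection has to come from differences between sublayers.

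**Theorem 4.4** (Two coordinates per dimension)**.** *For generic gains, every realization of width $d+s$ obeys the following bounds.*

*(i) If $\min(2s+1,d)\le L(L+1)/2$, it erases at most $2s$ coordinates.*

*(ii) Suppose $\mathbb C^{L+1}$ contains $d$ unit vectors whose pairwise inner products have modulus at most $\mu<1/\sqrt2$. Then the number of erased coordinates is at most*

$$2s\,\frac{1-\mu^2}{1-2\mu^2}.$$

*In particular, it is at most $2s/(2-d^{1/L})$ whenever $d<2^L$.*

*The displayed bound needs no genericity if the unit vectors are the normalized images of the vectors $(1,a_i)$ under a linear map.*

**Proof idea** (Appendices A.3–A.5). The extra dimensions interact with the old stream through a subspace $Y$ of dimension at most $s$, whose support contains every erased coordinate. Commutativity forces $Y+\sum_lA_lY$ to have at most twice the dimension of $Y$, however large $L$ is. A generic family of $A_l$ expands $Y$ more than that unless its support is small.

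For even $d\le L(L+1)/2$, the smallest width at which no coordinate survives is therefore exactly $3d/2$. If $L/\log d\to\infty$, it is $(3/2-o(1))d$.

For a prime power $q$, mutually unbiased bases give $q(q+1)$ unit vectors in $\mathbb C^q$ with $\mu^2=1/q$ (Wootters & Fields, 1989). This locates the threshold for generic gains at the two OLMo-2 shapes studied by Anonymous (2027).

| Shape | $d$ | $L$ | $q$ | Smallest width with no survivor |
|---|---|---|---|---|
| OLMo-2-7B | 4096 | 64 | 64 | between 6112 and 6144 |
| OLMo-2-13B | 5120 | 80 | 81 | between 7648 and 7680 |

### 4.3 Depth protects the basis

Theorem 4.4 needs $L$ to grow with $d$. Generic gains alone do not give a linear threshold.

**Theorem 4.5** (The exponent at fixed depth)**.** *Let $k\ge2$.*

*(i) If $\binom{L+k}{L}\ge d+L+1$, then for generic gains a realization of width $d+s$ erases at most $ks$ coordinates.*

*(ii) If $\binom{L+k-1}{L}\ge d$, then for a non-empty open set of gains some realization of width at most $d+k^{L-1}$ has at most $k^{L-1}$ survivors.*

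*Hence, for fixed $L$ and large $d$, erasing half of the basis generically takes $\Omega(d^{1-1/L})$ extra dimensions, and on an open set of gains $O(d^{1-1/L})$ suffice.*

**Proof idea** (Appendices A.4 and A.6). Proposition 4.3 spends one dimension on a line through the profiles. A suitable real curve of degree $s$ costs $s$ dimensions, and the residue theorem on it yields (1). A curve cut out by $L-1$ equations of degree $k$ has degree $k^{L-1}$ and can pass through about $k^L/L!$ points.

### 4.4 Consequences for interpretability claims

No single residual coordinate is determined by the function alone, since one extra dimension removes it. The forms $A_l$, read through the embedding, are determined at every width. For generic gains in a deep model, the basis as a whole also persists: a small relative increase in width changes only a small fraction of it. A function claim about coordinates should therefore state the widths over which it is meant to hold.

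Zero gains lie outside Theorem 4.1, because a coordinate can then feed a normalizer without entering the stream. For re-encodings, the cost of mixing the basis is still linear when the profiles are separated.

**Proposition 4.6** (Zero gains)**.** *Allow zero gains $\Gamma'_l$ in Proposition 3.1.*

*(i) For every orthogonal $Q$, the matrix $T=[Q\ \ 0]$ is possible at width $2d$.*

*(ii) Fix $\tau_l>0$ and put $\phi_{li}=\tau_l/(\tau_l+\gamma_{li}^2)$. If $\frac1L\sum_l(\phi_{li}-\phi_{li'})^2\ge\delta^2$ for all $i\ne i'$, then every re-encoding satisfies $\sum_j\max_iT_{ij}^2\ge d-4s/\delta^2$.*

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The results concern exact equality on soft tokens, and an erased coordinate may retain a close neighbour. Theorem 4.1 requires the second model to be regular and no deeper than the first. Condition (N1) excludes grouped-query attention with fewer than $d$ value dimensions. Outside the range of Theorem 4.4(i) we do not know the exact rate, nor do we know it with zero gains. Theorem 4.5(ii) covers an open set of gains, not almost all gains. We ran no experiments and have not checked our hypotheses on released checkpoints.

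**Conclusion.** Normalizing sublayer outputs makes a family of ellipsoids identifiable. Their common axes are the only possible coordinates at the original width. In a deep model with generic gains, they can be removed at about two per added dimension and no faster.

## A PROOFS

### A.1 Proposition 3.1 and Theorem 4.1

For any $d\times D$ matrix $S$ with orthonormal rows, $n(\kappa xS)=\kappa\,n(x)S$.

*Proof of Proposition 3.1.* Replace $E$ by $\kappa ET$ and each matrix $W$ that reads the stream by $\kappa^{-1}T^\top W$. Multiply the output of $f_l$ on the right by $\kappa S_l$. On the stream $\kappa xT$, sublayer $l$ then writes

$$\kappa\,n(f_l(x))S_l\Gamma'_l=\kappa\,n(f_l(x))\Gamma_lT,$$

so induction gives the streams. Choose $W'_U$ with $\kappa TW'_U=W_U$. It is unconstrained on the orthogonal complement of the rows of $T$, so it can have rank $D$. For invertible gains, $S_l=\Gamma_lT\Gamma_l'^{-1}$, and $S_lS_l^\top=I$ is the second equation of (1). □

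*Proof of Theorem 4.1.* The converse follows from the construction above, which keeps leading terms non-zero.

*The final state.* Since $W'_U$ has a right inverse, there is a fixed $T_0$ with $n(x'^L)=n(x^L)T_0$ wherever the logits agree. All writes are bounded. On the one-token input $tu$, therefore,

$$x^l=tuE+O(1),\qquad x'^l=tuE'+O(1).$$

For $u$ near $u_0$, regularity makes $uE$ and $uE'$ non-zero. Letting $t\to\infty$ and taking norms gives $\|zT_0\|^2=\kappa^2\|z\|^2$ for $z=uE$ in an open set. Thus $T_0=\kappa T$ with $TT^\top=I$.

Now $n(x'^L)=n(\kappa x^LT)$. As $\varepsilon>0$ makes $n$ injective, $x'^L=\kappa x^LT$. Dividing by $t$ and passing to the limit gives $E'=\kappa ET$, which determines $T$ by (N1).

*The sublayers.* Subtract the embeddings from $x'^L=\kappa x^LT$ and let $t\to\infty$. Writing $p'_m(z)$ for the leading terms of $\mathcal M'$ at $\kappa zT$, we get

$$\sum_m\frac{p'_m(z)\Gamma'_m}{\|p'_m(z)\|}=\sum_{l=1}^L\frac{p_l(z)\Gamma_lT}{\|p_l(z)\|}.\tag{2}$$

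Restrict $z$ to a ball near $u_0E$ on which all leading terms are polynomial and nowhere zero.

Square roots of positive rational functions, no two of which have a rational ratio, are linearly independent over $\mathbb R(z)$. To see this, divide a shortest relation by one of its terms and differentiate. The logarithmic derivatives are rational, so we obtain a shorter relation, which must be trivial. The terms then have constant ratios, a contradiction.

Group the terms of (2) whose denominators have rational ratios. The identity holds within each group. By (N2), the $L$ non-zero terms on the right lie in different groups, and each needs a term on the left. There are at most $L$ of those, so (2) holds term by term after renumbering.

Multiplying the $l$th identity by $\Gamma_l'^{-1}$ and taking norms gives

$$\|p_l\|^2=p_l\Gamma_lTC_lT^\top\Gamma_lp_l^\top.$$

By (N1), the values of $p_l$ fill an open set. This proves (1). □

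**The conditions (N1) and (N2).** An active neuron with gate $g$, linear branch $\ell$ and output vector $c$ contributes $\big((g\cdot z)\ell+(\ell\cdot z)g\big)^\top c$ to the Jacobian. The first factor is an invertible linear function of $\ell$. So $d$ active neurons generically give rank $d$, as do $d$ independent value dimensions.

Given (N1), rescaling the first output of $f_l$ replaces $\|p_l\|^2$ by $p_{l1}^2(r+t)$, where $r=\|p_l\|^2/p_{l1}^2$ is non-constant. Restrict to a general complex line. For all but finitely many $t$, the function $r+t$ has a simple zero at which $p_{l1}$ and the other polynomials $\|p_m\|^2$ do not vanish. Doing this for each $l$ in turn gives (N2).

### A.2 Proposition 4.3

Let $a_i=\alpha+z_i\beta$ for $i=1,\dots,m$, with $m\ge2$ and distinct $z_i$. Choose $\tau$ between the extreme $z_i$ so that $\alpha+\tau\beta$ is not a profile. For $\eta>0$, put

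$$Z=\begin{pmatrix}\operatorname{diag}(z_i)&\eta\mathbf 1^\top\\ \eta\mathbf 1&\tau\end{pmatrix}.$$

An eigenvector $(v,v_0)$ with eigenvalue $\lambda$ satisfies $(\lambda-z_i)v_i=\eta v_0$ and $\eta\sum_iv_i=(\lambda-\tau)v_0$. If $v_0=0$, at most one $v_i$ is non-zero, and the last equation forces $v=0$. Hence $v_0\ne0$, and every $v_i\ne0$.

Let $T$ consist of the first $m$ rows of an orthogonal matrix whose columns are eigenvectors. It has no zero entry, $TT^\top=I$, and $T\operatorname{diag}(\lambda_j)T^\top=\operatorname{diag}(z_i)$. So the profiles $c_j=\alpha+\lambda_j\beta$ solve (1) on this block. As $\eta\to0$ they tend to the $a_i$ and $\alpha+\tau\beta$. For small $\eta$ they are therefore positive, distinct, and different from the remaining profiles.

Leave the other coordinates unchanged. For $2s$ coordinates, use $s$ disjoint pairs and choose their added points distinct. □

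### A.3 Linear growth

In Appendices A.3–A.5, vectors are columns. Fix a solution of (1) with distinct profiles $c_1,\dots,c_D$. Identify the standard vector $e_i\in\mathbb R^d$ with row $i$ of $T$, so that $\mathbb R^D=\mathbb R^d\oplus\mathbb R^s$ orthogonally. For $\alpha\in\mathbb R^L$, equation (1) gives the block form

$$\sum_l\alpha_lC_l=\begin{pmatrix}A_\alpha&B_\alpha\\B_\alpha^\top&F_\alpha\end{pmatrix},\qquad A_\alpha=\sum_l\alpha_lA_l .$$

Let $Y=\sum_\alpha\operatorname{im}B_\alpha$, and let $\mathcal I=\{i:e_i\not\perp Y\}$ be its support. For $v\in\mathbb R^d$,

$$v\perp Y\iff C_lv\in\mathbb R^d\text{ for all }l\iff C_lv=A_lv\text{ for all }l.\tag{3}$$

**Lemma A.1.** *Every erased coordinate lies in $\mathcal I$. Moreover $\dim Y\le s$, and there is an $\alpha$ with $A_lY\subseteq Y+A_\alpha Y$ for all $l$.*

*Proof.* If $i\notin\mathcal I$, then by (3) row $i$ of $T$ is a joint eigenvector of the $C_l$. Their profiles are distinct, so this row is a signed standard vector. The other rows are orthogonal to it, so coordinate $i$ survives.

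The $C_l$ commute, and so do the $A_l$. Comparing blocks gives

$$B_\beta B_\alpha^\top=B_\alpha B_\beta^\top,\qquad A_\beta B_\alpha=A_\alpha B_\beta+B_\alpha F_\beta-B_\beta F_\alpha.\tag{4}$$

Choose $\alpha$ maximizing the rank of $B_\alpha$. Every $B_\beta$ maps $\ker B_\alpha$ into $\operatorname{im}B_\alpha$, since otherwise $B_\alpha+tB_\beta$ has larger rank for small $t\ne0$. By the first identity in (4), it also maps $(\ker B_\alpha)^\perp=\operatorname{im}B_\alpha^\top$ into $\operatorname{im}B_\alpha$. Thus $Y=\operatorname{im}B_\alpha$, which has dimension at most $s$. The second identity gives the last claim. □

### A.4 Theorems 4.4(i) and 4.5(i)

Both are cases of the following lemma. For the first, take $k=2$.

**Lemma A.2.** *For generic gains, if $\min(ks+1,d)\le\binom{L+k}{L}-L-1$, then $|\mathcal I|\le ks$.*

*Proof.* Otherwise choose $J\subseteq\mathcal I$ of size $ks+1$. Then $|J|\le\binom{L+k}{L}-L-1$.

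We use the generalized trisecant lemma (Chiantini & Ciliberto, 2002): if an irreducible variety of dimension $L$ spans $\mathbb P^r_{\mathbb C}$, the span of at most $r-L$ general points of it contains no other point of it. Apply this to the Veronese variety of degree $k$, for which $r=\binom{L+k}{L}-1$. General points on it are also linearly independent. So for generic gains, and every such $J$:

- (a) the points $a_i$, $i\in J$, are the common zeros of a family of polynomials of degree at most $k$;
- (b) for each $i\in J$, some polynomial $q_i$ of degree at most $k$ equals one at $a_i$ and zero at the other points.

For a polynomial $q$, write $q(A)=q(A_1,\dots,A_L)$. By Lemma A.1, all $q(A)Y$ with $\deg q<k$ lie in $Y+A_\alpha Y+\dots+A_\alpha^{k-1}Y$. This space has dimension at most $ks$, so some $v\ne0$ supported on $J$ is orthogonal to it. Then $q(A)v\perp Y$ whenever $\deg q<k$. Induction on the degree, using (3), gives

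$$q(C)v=q(A)v\qquad(\deg q\le k).$$

By (a), the vector $v$, viewed in $\mathbb R^D$, is supported on coordinates $j$ with $c_j\in\{a_i:i\in J\}$. Pick $i\in J$ with $v_i\ne0$. By (b), the vector $v_ie_i=q_i(A)v=q_i(C)v$ is supported on coordinates with $c_j=a_i$. Hence $e_i$ is a joint eigenvector of the $C_l$. By (3), $i\notin\mathcal I$, a contradiction. □

### A.5 Theorem 4.4(ii)

Write $Z|_J$ for the projection of a subspace onto the coordinates in $J$. Call $Z\subseteq\mathbb C^m$ of dimension $\rho\ge1$ *stable* if $\dim Z|_J>\theta|J|$ for every non-empty proper $J$, where $\theta=\rho/m$.

**Lemma A.3** (Barthe–Forster rescaling)**.** *If $Z$ is stable, there is a positive diagonal $\Lambda$ such that the orthogonal projector onto $\Lambda Z$ has all diagonal entries equal to $\theta$.*

*Proof.* Let the columns of $\Phi$ be a basis of $Z$, and put

$$f(t)=\log\det(\Phi^*e^{\operatorname{diag}t}\Phi)-\theta\sum_it_i .$$

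By Cauchy–Binet, $f(t)\ge\sum_{i\in B}t_i-\theta\sum_it_i-\text{const}$ for every set $B$ of $\rho$ independent rows. Order the indices so that $t_1\ge\dots\ge t_m$ and choose $B$ greedily. The difference of the two sums is then

$$\sum_{r<m}(t_r-t_{r+1})\big(\dim Z|_{\{1,\dots,r\}}-\theta r\big)\ge(t_1-t_m)/m .$$

Adding a constant to all $t_i$ leaves $f$ unchanged, so $f$ attains a minimum. There $0=\partial_if=\Pi_{ii}-\theta$, where $\Pi$ projects onto $e^{\operatorname{diag}t/2}Z$. □

**Lemma A.4.** *Allow complex profiles $a_1,\dots,a_m$. Suppose a linear map sends the vectors $(1,a_i)$ to non-zero multiples of unit vectors $w_i$, with $|\langle w_i,w_j\rangle|\le\mu<1$ for $i\ne j$. If $Z$ is stable and $\dim(Z+\sum_lA_lZ)\le2\rho$, then*

$$\theta\ge\theta_\mu:=\frac{1-2\mu^2}{2-2\mu^2}.$$

*Proof.* Diagonal rescaling preserves the hypotheses, so assume the projector $\Pi$ onto $Z$ has diagonal $\theta$. Put $G_r=\operatorname{diag}(w_{1r},\dots,w_{mr})$ and $K=\sum_rG_r\Pi G_r^*$. Up to one common invertible diagonal factor, each $G_r$ is a combination of $I,A_1,\dots,A_L$. Hence $\operatorname{rank}K\le2\rho$.

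Since $K_{ij}=\Pi_{ij}\langle w_i,w_j\rangle$, we have $\operatorname{tr}K=\rho$ and

$$\|K\|_F^2\le m\theta^2+\mu^2(\rho-m\theta^2)=\rho\big(\theta+\mu^2(1-\theta)\big).$$

The inequality $(\operatorname{tr}K)^2\le\operatorname{rank}K\,\|K\|_F^2$ now gives $\theta+\mu^2(1-\theta)\ge\frac12$. □

*Proof of Theorem 4.4(ii).* Assume $\mathcal I$ is non-empty. Among its non-empty subsets minimizing $\dim Y|_J/|J|$, take a smallest one, $J$. The complexification $Z$ of $Y|_J$ is stable, with $\theta\le s/|\mathcal I|$. The $A_l$ are diagonal, so the inclusion in Lemma A.1 passes to $Z$, and $\dim(Z+\sum_lA_lZ)\le2\rho$. It remains to show $\theta\ge\theta_\mu$, which gives $|\mathcal I|\le s/\theta_\mu$. If the unit vectors are images of the $(1,a_i)$, this is Lemma A.4.

For the generic statement, fix $J$ and $\rho$ with $\rho/|J|<\theta_\mu$. Consider the complex profiles that admit a stable $Z\subseteq\mathbb C^J$ of dimension $\rho$ with $\dim(Z+\sum_lA_lZ)\le2\rho$. These are rank conditions, so the profiles form a constructible set by Chevalley's theorem.

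Rotate the given unit vectors until their first entries are non-zero. They are then proportional to vectors $(1,a_i^\circ)$ with complex $a_i^\circ$. By Lemma A.4, applied with a slightly larger $\mu$, the constructible set misses a Euclidean neighbourhood of $a^\circ$. It therefore lies in a proper algebraic set. Exclude these sets for the finitely many pairs $(J,\rho)$.

Finally, a uniform unit vector $w\in\mathbb C^{L+1}$ has $|\langle w,w_0\rangle|>\mu$ with probability $(1-\mu^2)^L$. For $\mu^2=1-d^{-1/L}$ this is $1/d$, so $d$ vectors can be chosen greedily. Substituting gives $2s/(2-d^{1/L})$. □

### A.6 Theorem 4.5(ii)

Proposition 4.3 covers $L=1$. Let $L\ge2$ and $s=k^{L-1}$. Translating all profiles by one vector preserves (1). It is therefore enough to construct old and new profiles in a fixed bounded set, and to translate them into the positive orthant afterwards.

*Step 1: a curve through the profiles.* Let

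$$h(z_1,w)=\prod_{j=1}^{\lfloor k/2\rfloor}\big(w^2-j^2(1+z_1^2)\big),$$

multiplied by $w$ if $k$ is odd. The equations $h(z_1,z_l)=0$, for $l=2,\dots,L$, define a projective curve. It has $s$ simple real points over every $z_1\in\mathbb R\cup\{\infty\}$.

For real $z_1$ these points form a grid of side $k$. So no non-zero polynomial of degree below $k$ vanishes on the part of the curve over $(-1,1)$. Since $\binom{L+k-1}{L}\ge d$, that part contains $d$ points at which such polynomials can take arbitrary values.

For any $a_1,\dots,a_d$ close to these points, we can thus add small polynomials of degree below $k$ to the equations so that they vanish at every $a_i$. By compactness and the implicit function theorem, the perturbed system still has $s$ simple real solutions over each $z_1\in\mathbb R\cup\{\infty\}$.

In homogeneous coordinates the system has no solution with $z_0=z_1=0$, so projection to $[z_0:z_1]$ is finite. By Bézout's theorem, the real fibres contain no further points. Every irreducible component is a curve covering the $z_1$-line. It therefore contains real arcs and is defined over $\mathbb R$.

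We treat separately each component that contains a profile, and take the direct sum of the resulting matrices. Let $X$ be the normalization of such a component, $g$ its genus, and $H$ its fibre over infinity, consisting of $s_X$ real points. The real affine part of $X$ consists of $s_X$ graphs over the $z_1$-axis. Each $z_l$ has at most simple poles, all in $H$.

*Step 2: a differential.* Let $\mathcal A$ be the set of the $d_X$ profiles on $X$. On each graph, choose new points over $(-1,1)$ that strictly interlace the old ones, with a new point first and last. A graph without old points receives one new point. Call the set of new points $\mathcal C$, so $|\mathcal C|=d_X+s_X$.

Give each graph the sign $+$ at its right end, and change sign at each marked point. Its left end has sign $-$, so the sign also changes at each point of $H$. Witt's (1934) theorem says that on a smooth projective real curve, any distribution of signs with finitely many changes is that of a real rational function, away from its zeros and poles. Let $\varphi$ be such a function.

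The differential $dz_1/\varphi$ has odd order at a real point exactly when that point is in $\mathcal A\cup\mathcal C\cup H$. Write the non-real part of its divisor as $N+\bar N$. The complex Jacobian is a divisible group, so

$$N=2N_1+eP+\operatorname{div}\psi$$

for some divisor $N_1$, real point $P$, $e\in\{0,1\}$ and meromorphic function $\psi$. Let $\bar\psi$ be the conjugate of $\psi$ under the real structure. Then $\omega=dz_1/(\varphi\psi\bar\psi)$ is real and has the same signs as $dz_1/\varphi$. Its divisor is

$$\operatorname{div}\omega=2\Delta+H-\mathcal A-\mathcal C,$$

with $\Delta$ invariant under conjugation. Taking degrees gives $\deg\Delta=g-1+d_X$.

*Step 3: residues.* Let $\mathcal L(\Delta)$ be the space of real rational functions $f$ with $\operatorname{div}f\ge-\Delta$, together with zero. For $f\in\mathcal L(\Delta)$ and $\ell\in\{1,z_1,\dots,z_L\}$, the differential $\ell f^2\omega$ has at most simple poles, all in $\mathcal A\cup\mathcal C$.

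By the choice of signs, the residue of $f^2\omega$ is $-\xi_i(f)^2$ at $a_i\in\mathcal A$ and $\zeta_j(f)^2$ at $c_j\in\mathcal C$. Here each functional is a non-zero real multiple of the lowest Laurent coefficient that $\Delta$ allows at that point. The residue theorem gives

$$\sum_i\ell(a_i)\,\xi_i(f)^2=\sum_j\ell(c_j)\,\zeta_j(f)^2.\tag{5}$$

Taking $\ell=1$ shows that $\xi(f)=0$ implies $\zeta(f)=0$. Thus $\ker\xi=\mathcal L(\Delta-\mathcal A-\mathcal C)$. By Riemann–Roch,

$$\dim\mathcal L(\Delta)=d_X+\dim\mathcal L(\Delta+H-\mathcal A-\mathcal C)\ge d_X+\dim\ker\xi .$$

So $\xi$ maps onto $\mathbb R^{d_X}$, and $\zeta(f)=\xi(f)T$ for a real matrix $T$. Equation (5) is now exactly (1). The direct sum over components uses at most $s$ extra dimensions. Its profiles $c_j$ are distinct and differ from every $a_i$.

*Step 4: survivors.* Suppose column $j$ of $T$ is $\lambda e_i$ with $\lambda\ne0$. In the splitting of Appendix A.3, the $j$th standard vector of $\mathbb R^D$ is $(\lambda e_i,w)$ for some $w$. It is an eigenvector of $C_l$, so $\lambda(c_j-a_i)_l\,e_i=B_lw$, where $B_l$ is the off-diagonal block of $C_l$. Since $c_j\ne a_i$, we get $e_i\in Y$. By Lemma A.1 this happens for at most $s$ indices $i$. □

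### A.7 Proposition 4.6

(i) Take $\beta>\max_{l,i}|\gamma_{li}|$, and put

$$\Gamma'_l=\operatorname{diag}(\beta I,0),\qquad S_l=\big[\,\Gamma_lQ/\beta\ \ \ (I-\Gamma_l^2/\beta^2)^{1/2}\,\big].$$

Then $S_lS_l^\top=I$ and $S_l\Gamma'_l=\Gamma_l[Q\ \ 0]$.

(ii) Drop the index $l$. From $\Gamma T=S\Gamma'$ we get $\Gamma=S\Gamma'T^\top$, and by symmetry $\Gamma=T\Gamma'S^\top$. Hence

$$T\Gamma'^2-\Gamma^2T=T\Gamma'(I-S^\top S)\Gamma',$$

which has rank at most $s$. Put $\phi(t)=\tau/(\tau+t)$. Multiplying on both sides by resolvents shows that $\phi(\Gamma^2)T-T\phi(\Gamma'^2)$ also has rank at most $s$. Its operator norm is at most one, as replacing $\phi$ by $\phi-\frac12$ shows. Its squared Frobenius norm is therefore at most $s$.

Write $\phi'_{lj}=\tau_l/(\tau_l+\gamma_{lj}'^2)$ and average over sublayers:

$$\sum_{i,j}T_{ij}^2\cdot\frac1L\sum_l(\phi_{li}-\phi'_{lj})^2\le s .$$

For each $j$, the triangle inequality makes the inner average at least $\delta^2/4$ for all but at most one $i$. Since $\sum_{i,j}T_{ij}^2=d$, the claim follows. □
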